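\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,enumitem,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hth}{\widehat{\theta}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Kernel-Based Extremum-Seeking Control of Drifting Systems: A Smoothness Threshold for Mean Tracking Error Linear in the Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel-based extremum-seeking control saves measurements by updating the input on a learned approximation of the steady-state cost. Its stability theorem requires a fixed cost in a reproducing kernel Hilbert space (RKHS), a known bound on its norm, and a known bound on the measurement error. In this work, we give a sampled-data controller on a compact convex input set that retains the convergence guarantee without using either bound, and that also tracks drifting costs. Each round takes $2n+4$ measurements, where $n$ is the number of inputs. Consider the squared exponential kernel or a Mat\'ern kernel of smoothness $s>1+n/2$, and costs that are bounded in the RKHS and move by at most $\nu$ in its norm between rounds. We prove that the long-run mean of the first-order optimality residual is then at most a constant times the sum of $\nu$ and the error of the finite-difference data. No convexity is needed, and the order in $\nu$ is optimal. For $1<s<1+n/2$, no controller with a fixed number of measurements per round attains this order, even with exact data and strongly convex costs. The case $s=1+n/2$ remains open.
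\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Extremum-seeking control (ESC) tunes the inputs of a stable plant from output measurements alone. In its sampled-data form \citep{Teel2001,Hazeleger2022}, each input is held until the transient has decayed, and a numerical optimizer acts on the resulting samples. Every sample interrupts normal operation, so samples should be few.

To this end, \citet{Weekers2025} fit a kernel model to past samples and descend on the model whenever a decrease of the true cost can be certified. Their main result, Theorem~15, gives convergence to an arbitrarily small neighborhood of the minimizers. It assumes a time-invariant cost in the reproducing kernel Hilbert space (RKHS), with known bounds on its norm and on the measurement error. Such norm bounds are difficult to obtain \citep{Wenzel2026}. Moreover, the theorem does not quantify how many measurements are saved, and slowly changing costs are left for future research.

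Several lines of work address parts of this problem. For a fixed cost in an RKHS, \citet{Wu2023} and \citet{vonRohr2026} prove rates of convergence to stationarity. For changing costs, kernel bandit theory bounds the global regret under stochastic noise \citep{Cai2024,Iwazaki2024}, and online regression bounds the prediction regret \citep{Rokhlin2026}. In time-varying optimization, errors linear in the drift are known under strong convexity, with constants that depend on the condition number \citep{Madden2020}. For smooth nonconvex costs that change by $\nu$ per step, \citet{Iwakiri2024} bound the mean gradient norm of gradient descent by $O(\sqrt{\nu})$. They reach the linear order when the cost is also twice differentiable in time and its time derivative is dominated by its gradient.

The main contribution of this work is a stability theorem that covers unknown norms, costs outside the RKHS, and drift (Theorem~\ref{thm:main}). For time-invariant plants, it yields the convergence guarantee of \citet{Weekers2025} under weaker hypotheses (Corollary~\ref{cor:static}). For costs that are bounded and drift in the RKHS of a sufficiently smooth kernel, it yields a mean error linear in the drift and the measurement error (Corollary~\ref{cor:drift}). This needs neither convexity nor smoothness in time, and the gain depends only on the kernel and the input set. For Mat\'ern kernels and $n$ inputs, the linear order is attained above smoothness $1+n/2$ and is impossible below it (Theorem~\ref{thm:lower}). We are not aware of an earlier version of the linear bound or of the threshold.

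The controller differs from that of \citet{Weekers2025}. It tests a stationary point of the model on the plant instead of certifying each step in advance, so the cost may increase and tests may occur anywhere in the input set. Its estimator is a Kalman filter for a random walk. \citet{Brunzema2022} use this model in Bayesian optimization, and \citet{Moroshko2013} give a worst-case analysis of such recursions in finite dimension. The key additional step here is a bound on the filter's total predictive variance that holds for every sequence of test points. It makes persistent excitation unnecessary.

Section~\ref{sec:problem} describes the plants and the objective, and Section~\ref{sec:approach} the controller. Sections~\ref{sec:stability} and~\ref{sec:limits} give the upper and lower bounds. An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}. Our notation is as follows.
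\begin{itemize}
\item $\norm{x}_{\mathcal Y}$ is the distance from $x$ to a set $\mathcal Y$, $\mathcal B(x,r)$ is a closed ball, and $\mathbf e_i$ is the $i$-th unit vector.
\item $L^*$ is the adjoint of $L$, and $\preceq$ is the semidefinite order.
\item $c$ and $C$ are positive constants that may change between occurrences. They depend only on the kernel and the input set, and in lower bounds also on the number of measurements per round.
\end{itemize}

\section{Problem formulation}
\label{sec:problem}

We first specify the plants, and then the experiments and the measure of performance.

\subsection{Considered class of drifting systems}

Let $\Theta\subset\R^n$ be compact and convex with nonempty interior, let $\theta^\circ\in\Theta$ be the initial input, and put $\Theta':=\Theta+\mathcal B(0,1)$. The plant has a state $x$ in a Banach space, an input $\theta\in\Theta'$, a scalar output $y$, and an unmeasured parameter $w$ in some set $\mathcal W$.

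\begin{assum}
\label{as:plant}
There are nonempty sets of states $\mathcal A(\theta,w)$ and a steady-state map $f(\theta,w)$ such that, uniformly over $\Theta'\times\mathcal W$:
\begin{enumerate}[label=(\roman*)]
\item For some $d_{\mathcal A}$, all states $x$ and all pairs $(\theta,w)$, $(\theta',w')$ satisfy $\norm{x}_{\mathcal A(\theta,w)}\le\norm{x}_{\mathcal A(\theta',w')}+d_{\mathcal A}$.
\item For all $\Delta,\delta>0$ there is a $T^*$ such that, if $(\theta,w)$ is constant and $\norm{x(0)}_{\mathcal A(\theta,w)}\le\Delta$, then $\norm{x(t)}_{\mathcal A(\theta,w)}\le1$ and $|y(t)-f(\theta,w)|\le\delta$ for $t\ge T^*$.
\item Each $f(\cdot,w)$ extends to a $C^1$ function on $\R^n$, and the gradients share a modulus of continuity $\omega$ on $\Theta'$.
\end{enumerate}
\end{assum}

\begin{rem}
\label{rem:class}
Every plant satisfying Assumption~2 of \citet{Weekers2025} is covered, with $\mathcal W$ a single point. Their item (v) gives (i), their items (iv) and (vi) give (ii), and their item (iii) gives (iii).
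\end{rem}

\subsection{Experiments and tracking objective}

Time is divided into rounds $k=1,2,\dots$. During round $k$ the parameter equals $w_k$, and we write $f_k:=f(\cdot,w_k)$. The plant first runs for at least the waiting time $T$ at an \emph{operating point} $\hth_k\in\Theta$, chosen from the data of earlier rounds. Experiments follow.

An \emph{experiment at} $\theta\in\Theta$ holds each of the $n+2$ inputs $\theta^\circ,\theta,\theta+c_v\mathbf e_1,\dots,\theta+c_v\mathbf e_n$ for a time $T$, where $c_v\in(0,1]$ is the dither amplitude. From the final outputs $y^\circ,y_0,\dots,y_n$ it forms
\[
z:=\Big(y_0-y^\circ,\ \frac{y_1-y_0}{c_v},\dots,\frac{y_n-y_0}{c_v}\Big).
\]
This vector estimates $L_\theta f_k$, where
\[
L_\theta g:=\big(g(\theta)-g(\theta^\circ),\,\nabla g(\theta)\big)\in\R^{n+1}.
\]
To measure performance, define the cones
\begin{align*}
N(\theta)&:=\{b: b^\intercal(\theta'-\theta)\ge0\ \ \forall\theta'\in\Theta\},\\
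Z(\theta)&:=\R_{\le0}\times N(\theta),
\end{align*}
and the residuals
\[
R^\nabla(g,\theta):=\norm{\nabla g(\theta)}_{N(\theta)},\quad
R(g,\theta):=\norm{L_\theta g}_{Z(\theta)}.
\]
The first is the usual first-order optimality residual, equal to $\norm{\nabla g(\theta)}$ in the interior of $\Theta$. The second satisfies $R\ge R^\nabla$ and also penalizes a cost above that of $\theta^\circ$. Both vanish at every minimizer of $g$ on $\Theta$. The objective is to keep $R(f_k,\hth_k)$ small with a fixed number of experiments per round.

\section{Extremum-seeking using a drifting function approximation}
\label{sec:approach}

We introduce a constant that measures the size of the RKHS, use it to construct the approximation, and then state the controller.

\subsection{Admissible constants of a kernel}

Let $\kappa$ be a twice continuously differentiable positive definite kernel on $\R^n$ with RKHS $\Hk$. By the reproducing property for derivatives \citep{Zhou2008}, $L_\theta:\Hk\to\R^{n+1}$ is bounded and norm-continuous in $\theta$.

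\begin{defn}
\label{def:adm}
A number $\Lambda>0$ is \emph{admissible for} $W\in\mathbb N$ if there are a trace-class operator $S\succeq0$ on $\Hk$ and a $\sigma\ge0$ with $\tr S+W\sigma^2\le\Lambda^2$ and
\begin{equation}
\norm{L_\theta g}^2\le\ip{g}{Sg}+\sigma^2\norm g^2
\label{eq:dom}
\end{equation}
for all $\theta\in\Theta$ and $g\in\Hk$. It is \emph{uniformly admissible} if one can take $\sigma=0$.
\end{defn}

Admissibility implies $\norm{L_\theta}\le\Lambda$ and does not involve the plant. With $\sigma=0$, \eqref{eq:dom} is the domination condition for absolutely $2$-summing operators \citep{Pietsch1967}.

\begin{lem}
\label{lem:kernels}
\begin{enumerate}[label=(\roman*)]
\item For every such kernel, $C\sqrt W$ is admissible for $W$.
\item The squared exponential kernel and the Mat\'ern kernels of smoothness $s>1+n/2$ have a uniformly admissible constant. For $s=1+n/2$, $C\log(2W)$ is admissible for $W$. For $1<s<1+n/2$, so is $CW^{1/2-(s-1)/n}$.
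\item For the kernels in (ii), every $C^1$ function on $\R^n$ can be approximated on $\Theta$, uniformly in value and gradient, by elements of $\Hk$.
\end{enumerate}
\end{lem}
\begin{pf}
See Appendix~\ref{app:kernels}. \hfill$\square$
\end{pf}

\subsection{Approximating the drifting map}

The rounds are grouped into consecutive blocks. Consider a block of length $W$, with $\Lambda$ admissible for $W$. In its first round, set the model $m_k\in\Hk$ to zero and put $P_k:=WI$. After an experiment at $\theta_k$ with result $z_k$, write $L_k:=L_{\theta_k}$ and update
\begin{equation}
\begin{aligned}
e_k&:=z_k-L_km_k,\\
Q_k&:=\Lambda^2I+L_kP_kL_k^*,\\
D_k&:=P_kL_k^*Q_k^{-1}L_kP_k,\\
m_{k+1}&:=m_k+P_kL_k^*Q_k^{-1}e_k,\\
P_{k+1}&:=P_k-D_k+I.
\end{aligned}
\label{eq:filter}
\end{equation}
Each $P_k$ is a multiple of the identity minus an operator of finite rank. The recursion therefore reduces to linear algebra with the matrices $L_iL_j^*$, which are formed from values and derivatives of $\kappa$. Only the data of the current block are stored.

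\subsection{Parameter updates based on the approximation}

In each round, the controller computes a \emph{candidate} $\theta_k\in\Theta$ with $R(m_k,\theta_k)=0$. Any constrained stationary point of $m_k$ whose model cost is at most that of $\theta^\circ$ qualifies, and finding one takes no measurements. The candidate replaces the operating point if it halves the measured residual. The factor one half prevents measurement errors from accumulating over many replacements. Algorithm~\ref{alg} collects these steps and takes $2n+4$ measurements per round.

\begin{algorithm}
\caption{Kernel-based ESC for drifting systems}
\label{alg}
\begin{algorithmic}[1]
\small
\Require $\kappa$, $\Theta$, $\theta^\circ$, $c_v$, $T$, block lengths $W_1,W_2,\dots$, and constants $\Lambda_j$ admissible for $W_j$.
\State $\hth_1\gets\theta^\circ$.
\For{$k=1,2,\dots$}
\State If block $j$ starts, $m_k\gets0$, $P_k\gets W_jI$, $\Lambda\gets\Lambda_j$.
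\State Run the plant at $\hth_k$ for a time of at least $T$.
\State Find $\theta_k\in\Theta$ with $R(m_k,\theta_k)=0$.
\State Obtain $\widehat z_k$ and $z_k$ by experiments at $\hth_k$ and $\theta_k$.
\State $\widehat a_k\gets\norm{\widehat z_k}_{Z(\hth_k)}$ and $a_k\gets\norm{z_k}_{Z(\theta_k)}$.
\State $\hth_{k+1}\gets\theta_k$ if $a_k\le\widehat a_k/2$, else $\hth_{k+1}\gets\hth_k$.
\State Update the model by \eqref{eq:filter}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Stability analysis}
\label{sec:stability}

The analysis rests on two lemmas. The first reduces the plant dynamics to a bounded error in the experiments. The second bounds the prediction error at arbitrary test points.

\begin{lem}
\label{lem:plant}
Let Assumption~\ref{as:plant} hold. For all $\Delta_x,\eta>0$ there are $c_v$ and $T^*$ with the following property. If $T\ge T^*$ and $\norm{x(0)}_{\mathcal A(\theta^\circ,w_1)}\le\Delta_x$, then every experiment, at any $\theta\in\Theta$ in any round $k$, satisfies $\norm{z-L_\theta f_k}\le\eta$.
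\end{lem}
\begin{pf}
Choose $c_v$, and then $\delta$, such that $2\delta+\sqrt n\,(\omega(c_v)+2\delta/c_v)\le\eta$. Take $T^*$ from Assumption~\ref{as:plant}(ii) with $\Delta:=\max\{\Delta_x,1\}+d_{\mathcal A}$. By (i), (ii) and induction, every holding interval starts within $\Delta$ of its set $\mathcal A(\theta,w)$ and ends within $1$ of it. Each sample thus has error at most $\delta$. By (iii), an exact difference quotient is within $\omega(c_v)$ of the partial derivative. \hfill$\square$
\end{pf}

\begin{lem}
\label{lem:pred}
Consider \eqref{eq:filter} on a block of length $W$ with admissible $\Lambda$ and arbitrary $\theta_k\in\Theta$. If $g_k\in\Hk$ satisfy $\norm{g_k}\le\Gamma$, $\norm{g_{k+1}-g_k}\le\nu$ and $\norm{z_k-L_kg_k}\le\eta'$, then
\[
\frac1W\sum_{k\text{ in the block}}\norm{e_k}\le2\Big(\frac{\Lambda\Gamma}W+\Lambda\nu+\eta'\Big).
\]
\end{lem}
\begin{pf}
See Appendix~\ref{app:pred}. \hfill$\square$
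\end{pf}

We can now state the main result. The sequence $(g_k)$ and the numbers $\Gamma,\nu,\zeta$ in it appear only in the analysis, so the best choice applies automatically.

\begin{thm}
\label{thm:main}
Let Assumption~\ref{as:plant} hold and let $\Delta_x,\eta>0$. Run Algorithm~\ref{alg} with $c_v$, $T$ and $x(0)$ as in Lemma~\ref{lem:plant}. Let $g_k\in\Hk$ be any functions such that, for all $k$ and $\theta\in\Theta$,
\begin{equation}
\begin{gathered}
\norm{g_k}\le\Gamma,\qquad\norm{g_{k+1}-g_k}\le\nu,\\
\norm{L_\theta(f_k-g_k)}\le\zeta .
\end{gathered}
\label{eq:comp}
\end{equation}
For a block with rounds $\ell+1,\dots,\ell+W$ and constant $\Lambda$, put $E:=\Lambda\Gamma/W+\Lambda\nu+\eta+\zeta$. Then
\begin{equation}
\frac1W\sum_{k=\ell+1}^{\ell+W}R(f_{k+1},\hth_{k+1})\le6E,
\label{eq:mean}
\end{equation}
and, for every $k>\ell+W$,
\begin{equation}
R(f_k,\hth_k)\le6E+(k-\ell)\Lambda\nu .
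\label{eq:point}
\end{equation}
With exact experiments, both bounds hold with $\eta=0$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:main}. \hfill$\square$
\end{pf}

\begin{cor}
\label{cor:static}
Let Assumption~\ref{as:plant} hold with $f_k=f$ for all $k$, and let $\nabla f$ vanish only on the set $\mathcal C$ of minimizers. Let the interior of $\Theta$ contain $\{\theta:f(\theta)\le f(\theta^\circ)\}$. Suppose that $f\in\Hk$, or that $\kappa$ is a squared exponential kernel or a Mat\'ern kernel with $s>1$. Take $W_j=j$ and admissible $\Lambda_j\le C\sqrt j$. Then, for all $\epsilon,\Delta_x>0$, there are $c_v$ and $T^*$ such that $T\ge T^*$ and $\norm{x(0)}_{\mathcal A(\theta^\circ,w_1)}\le\Delta_x$ imply $\norm{\hth_k}_{\mathcal C}<\epsilon$ for all large $k$.
\end{cor}
\begin{pf}
On the boundary of $\Theta$ we have $R(f,\theta)\ge f(\theta)-f(\theta^\circ)>0$, and in the interior $R(f,\theta)\ge\norm{\nabla f(\theta)}$. By compactness there is an $r>0$ such that $R(f,\theta)<r$ implies $\norm\theta_{\mathcal C}<\epsilon$. Take $\eta=r/24$ and a constant sequence $g_k=g$ with $\zeta\le r/24$, using $g=f$ or Lemma~\ref{lem:kernels}(iii). Then $\nu=0$, and $6E<r$ for some block because $\Lambda_j\norm g/j\to0$. Now apply \eqref{eq:point}. \hfill$\square$
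\end{pf}

\begin{rem}
The hypotheses of Theorem~15 of \citet{Weekers2025} imply those of Corollary~\ref{cor:static} for any sufficiently large ball $\Theta$. This follows from Remark~\ref{rem:class} and their Assumption~4(ii), which makes $f$ radially unbounded. The known bounds in their Assumptions~7 and~8 are no longer used, although $c_v$ and $T^*$ still depend on the plant. Note also that every element of the RKHS of a bounded kernel is bounded. As stated, their hypotheses therefore exclude the squared exponential and Mat\'ern kernels, which the corollary covers.
\end{rem}

\begin{cor}
\label{cor:drift}
In Theorem~\ref{thm:main}, let $W_j=j$ and let $\Lambda_j=\Lambda$ be uniformly admissible. Then
\begin{equation}
\limsup_{K\to\infty}\frac1K\sum_{k=1}^KR(f_k,\hth_k)\le6(\Lambda\nu+\eta+\zeta).
\label{eq:linear}
\end{equation}
\end{cor}
\begin{pf}
Put $K_J:=J(J+1)/2$. By \eqref{eq:mean}, the residuals of rounds $2,\dots,K_J+1$ sum to at most $6\Lambda\Gamma J+6(\Lambda\nu+\eta+\zeta)K_J$. Finally, $J/K_J\to0$ and $K_{J+1}/K_J\to1$. \hfill$\square$
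\end{pf}

\begin{rem}
Inequality \eqref{eq:linear} quantifies data efficiency. Suppose that rounds of duration $\tau$ give $\nu=\nu_0\tau$. A mean residual $\epsilon\ge12(\eta+\zeta)$ is then maintained with $\tau=\epsilon/(12\Lambda\nu_0)$, provided that $\tau\ge(2n+5)T$. This takes $O(\nu_0/\epsilon)$ measurements per unit time, regardless of $\Gamma$. If memory is limited, a constant block length $W$ adds $6\Lambda\Gamma/W$ to \eqref{eq:linear}. By \eqref{eq:point}, it also bounds each residual after the first block by $6E+2W\Lambda\nu$.
\end{rem}

A bound on the drift per round is a poor description of rare, abrupt changes. The next theorem shows that the linear gain persists when drift is measured by total variation. It is an existence result: the controller involves Gaussian integrals and a fixed point, and we do not claim that it is efficiently computable.

\begin{thm}
\label{thm:tv}
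Let $\Lambda$ be uniformly admissible. There is a deterministic controller, depending only on $\kappa$ and $\Theta$ and making one experiment per round at $\hth_k$, such that for all $f_k\in\Hk$ and all $K$,
\[
\sum_{k=1}^KR^\nabla(f_k,\hth_k)\le48n\Lambda\,\mathcal V_K+5\sqrt n\sum_{k=1}^K\eta_k .
\]
Here $\mathcal V_K:=\norm{f_1}+\sum_{k<K}\norm{f_{k+1}-f_k}$, and $\eta_k$ is the norm of the error in the gradient measured in round $k$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:tv}. \hfill$\square$
\end{pf}

\section{Limits of performance}
\label{sec:limits}

For the lower bounds, we give the controller ideal data. Fix $q\ge3$. In round $k$, a \emph{$q$-point controller} chooses $\hth_k\in\Theta$. It then receives the exact value and gradient of $f_k$ at $\hth_k$ and at $q-1$ further, adaptively chosen points. It may be randomized and may know $\nu$. This includes every controller that applies at most $q$ inputs per round to the plant $\dot x=-x+f_k(\theta)$, $y=x$. That plant satisfies Assumption~\ref{as:plant} with $\mathcal W$ the unit ball of $\Hk$. Define
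\[
\mathcal E(\nu):=\inf\,\sup\,\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,R^\nabla(f_k,\hth_k).
\]
The infimum is over $q$-point controllers. The supremum is over fixed sequences with $\norm{f_k}\le1$ and $\norm{f_{k+1}-f_k}\le\nu$.

\begin{thm}
\label{thm:lower}
Let $n\ge1$ and $q\ge3$. For all sufficiently small $\nu>0$:
\begin{enumerate}[label=(\roman*)]
\item For the squared exponential kernel and the Mat\'ern kernels with $s>1+n/2$, we have $c\nu\le\mathcal E(\nu)\le C\nu$.
\item For the Mat\'ern kernels with $1<s<1+n/2$,
\[
\mathcal E(\nu)\ge c\,\nu\,\frac{\log(1/\nu)}{\log\log(1/\nu)}.
\]
This remains true if every $f_k$ must be infinitely differentiable and strongly convex on $\Theta'$, with no restriction on its condition number.
\end{enumerate}
\end{thm}
\begin{pf}
See Appendix~\ref{app:lower}. \hfill$\square$
\end{pf}

\begin{rem}
By (ii), neither \eqref{eq:linear} nor Theorem~\ref{thm:tv} extends to $1<s<1+n/2$, whatever the constant. With $W=\lceil1/\nu\rceil$, Theorem~\ref{thm:main} and Lemma~\ref{lem:kernels} still give $\mathcal E(\nu)\le C\nu^{1/2+(s-1)/n}$ in that range, and $\mathcal E(\nu)\le C\nu\log(1/\nu)$ for $s=1+n/2$. We do not know the exact order in these cases.
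\end{rem}

\section{Illustrative example}
\label{sec:example}

We compare Algorithm~\ref{alg} analytically with the standard update $\hth_{k+1}=\hth_k-\mu f_k'(\hth_k)$, for any fixed gain $\mu>0$ and exact data. Let $\Theta=[-2,2]$, $\theta^\circ=0$ and, for small $\vartheta>0$,
\[
f_k(\theta)=\frac{\vartheta}{2\mu}\big(\theta-\sin(\vartheta k)\big)^2
\]
on $\Theta'$, multiplied by a fixed smooth cutoff outside. For a Mat\'ern kernel with $s>3/2$, the drift per round is at most $\nu:=C\vartheta^2/\mu$.

The standard update is $\hth_{k+1}=(1-\vartheta)\hth_k+\vartheta\sin(\vartheta k)$, and it stays in $[-1,1]$. The error $\hth_k-\sin(\vartheta k)$ approaches a sinusoid of amplitude $|e^{i\vartheta}-1|/|e^{i\vartheta}-1+\vartheta|$, which tends to $1/\sqrt2$ as $\vartheta\to0$. Since $|\sin|\ge\sin^2$, the mean absolute error is at least half this amplitude. For small $\vartheta$, the mean residual is therefore at least $\vartheta/(3\mu)$, which is of order $\sqrt\nu$. By Corollary~\ref{cor:drift}, that of Algorithm~\ref{alg} is at most $6\Lambda\nu$.

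\section{Conclusion}
\label{sec:conclusion}

We extended the stability guarantee of kernel-based ESC to costs of unknown norm, to costs that the RKHS only approximates, and to drifting plants. For sufficiently smooth kernels, a fixed number of measurements per round keeps the mean residual linear in the drift, up to measurement and approximation errors. For Mat\'ern kernels, the threshold for this behavior is $s=1+n/2$.

The exact order at and below the threshold remains open. Other directions are a linear bound that holds in every round, and an efficient controller with the guarantee of Theorem~\ref{thm:tv}.

\appendix
\section{Proof of Lemma~\ref{lem:kernels}}
\label{app:kernels}

For (i), take $S=0$ and $\sigma=\max_{\theta\in\Theta}\norm{L_\theta}$.

For the kernels in (ii), $\norm g^2$ is a constant multiple of $\int|\widehat g|^2/\widehat\kappa$, where $\widehat\kappa$ is the positive, continuous spectral density \citep[Theorem~10.12]{Wendland2005}. Hence the Mat\'ern RKHS is the Sobolev space $H^a(\R^n)$, $a=s+n/2$, with an equivalent norm. The squared exponential RKHS embeds continuously in every $H^a(\R^n)$, and for it we fix any $s>1+n/2$.

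Let $\chi$ be smooth, equal to one on $\Theta'$, and supported inside a cube. Expand $\chi g$ in the real trigonometric basis of the cube, ordered by frequency, with coefficients $c_j(g)$. The periodic $H^a$ norm of $\chi g$ is at most $C\norm g$. Thus $j^{a/n}c_j(g)=\ip g{u_j}$ for elements $u_j\in\Hk$ with $\sum_j\ip g{u_j}^2\le C\norm g^2$, and in particular $\norm{u_j}\le C$. The $j$-th basis function and its gradient are bounded by $Cj^{1/n}$, so
\[
\norm{L_\theta g}\le C\sum_jb_j|\ip g{u_j}|,\qquad b_j:=j^{-\frac12-\frac{s-1}n}.
\]
Split the sum at $W$, put $\Sigma_W:=\sum_{j\le W}b_j$, and apply the Cauchy--Schwarz inequality to both parts:
\[
\norm{L_\theta g}^2\le C\Sigma_W\sum_{j\le W}b_j\ip g{u_j}^2+C\norm g^2\sum_{j>W}b_j^2 .
\]
This is \eqref{eq:dom} with $\tr S\le C\Sigma_W^2$ and $W\sigma^2\le CW^{1-2(s-1)/n}$, which gives the stated constants for $s\le1+n/2$. For $s>1+n/2$ the $b_j$ are summable, so no splitting is needed and $\sigma=0$.

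For (iii), let $f$ be $C^1$. Convolve $\chi f$ with an approximate identity whose Fourier transform is smooth, even and compactly supported. The convolutions converge to $\chi f$ uniformly in value and gradient. Their Fourier transforms are bounded with compact support, so they lie in $\Hk$.

\section{Proof of Lemma~\ref{lem:pred}}
\label{app:pred}

Number the rounds of the block $1,\dots,W$ and put $r:=\Lambda^2$. We bound the normalized errors by the classical least-squares argument, then bound the normalizing matrices, and finally combine the two estimates.

\underline{Step 1:} Write $|u|_P^2:=\ip u{P^{-1}u}$. By induction and the Woodbury identity, $P_k\succeq I$ and
\[
\bar P_k:=P_k-D_k=(P_k^{-1}+L_k^*L_k/r)^{-1}.
\]
For every $g\in\Hk$,
\begin{multline*}
|g-m_k|_{P_k}^2+\norm{z_k-L_kg}^2/r\\
=|g-m_{k+1}|_{\bar P_k}^2+e_k^\intercal Q_k^{-1}e_k .
\end{multline*}
Indeed, both sides have the same quadratic part. Since $z_k-L_km_{k+1}=rQ_k^{-1}e_k$, the left side has zero derivative and value $e_k^\intercal Q_k^{-1}e_k$ at $g=m_{k+1}$.

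Next, the formula $|u|_P^2=\sup_p(2\ip pu-\ip p{Pp})$ gives $|u+v|^2_{\bar P_k+I}\le|u|^2_{\bar P_k}+\norm v^2$. Therefore $V_k:=|g_k-m_k|^2_{P_k}$ satisfies
\[
V_{k+1}-V_k\le-e_k^\intercal Q_k^{-1}e_k+\eta'^2/r+\nu^2 .
\]
Summing, and using $V_1\le\Gamma^2/W$, we obtain
\begin{equation}
\sum_{k=1}^We_k^\intercal Q_k^{-1}e_k\le\frac{\Gamma^2}W+W\nu^2+\frac{W\eta'^2}{\Lambda^2}.
\label{eq:norm}
\end{equation}

\underline{Step 2:} We have $D_k\succeq0$ and, by telescoping,
\[
\sum_{k=1}^WD_k=P_1+WI-P_{W+1}\preceq2WI .
\]
Hence $\norm{D_k}\le2W$ and $\sum_k\tr(SD_k)\le2W\tr S$. Furthermore,
\[
L_kD_kL_k^*=(Q_k-rI)Q_k^{-1}(Q_k-rI)\succeq Q_k-2rI .
\]
Applying \eqref{eq:dom} to $D_k^{1/2}u$ for unit vectors $u$ gives
\[
\norm{L_kD_kL_k^*}=\norm{L_kD_k^{1/2}}^2\le\tr(SD_k)+2W\sigma^2 .
\]
Consequently,
\begin{equation}
\sum_{k=1}^W\norm{Q_k}\le2W(r+\tr S+W\sigma^2)\le4W\Lambda^2 .
\label{eq:var}
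\end{equation}

\underline{Step 3:} Since $\norm{e_k}^2\le\norm{Q_k}\,e_k^\intercal Q_k^{-1}e_k$, the Cauchy--Schwarz inequality with \eqref{eq:norm} and \eqref{eq:var} yields
\[
\sum_{k=1}^W\norm{e_k}\le2W\Big(\frac{\Lambda^2\Gamma^2}{W^2}+\Lambda^2\nu^2+\eta'^2\Big)^{1/2},
\]
which implies the lemma.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We analyze a single round and then derive the two bounds. Put $\eta':=\eta+\zeta$, $\rho_k:=R(g_k,\hth_k)$ and $\rho_k^+:=R(g_k,\hth_{k+1})$.

\underline{Step 1:} By Lemma~\ref{lem:plant} and \eqref{eq:comp}, an experiment at $\theta$ in round $k$ is within $\eta'$ of $L_\theta g_k$. The distance to a set is $1$-Lipschitz, so $|\widehat a_k-\rho_k|\le\eta'$ and $|a_k-R(g_k,\theta_k)|\le\eta'$. Also $a_k\le\norm{e_k}$, because $L_km_k\in Z(\theta_k)$.

If the candidate is accepted, then $\rho_k^+\le a_k+\eta'\le(\rho_k+3\eta')/2$. If it is rejected, then $\rho_k^+=\rho_k\le\widehat a_k+\eta'\le2a_k+\eta'$. In both cases,
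\begin{equation}
\rho_k^+\le2\norm{e_k}+\eta',\qquad\rho_k^+\le\max\{\rho_k,3\eta'\}.
\label{eq:round}
\end{equation}
Moreover, $\norm{L_\theta}\le\Lambda$ and \eqref{eq:comp} give
\begin{equation}
\rho_{k+1}\le\rho_k^++\Lambda\nu,\qquad R(f_k,\hth_k)\le\rho_k+\zeta .
\label{eq:next}
\end{equation}
These inequalities hold in all rounds, including those outside the given block.

\underline{Step 2:} By Lemma~\ref{lem:pred}, the mean of $\norm{e_k}$ over the block is at most $2E$. By \eqref{eq:round} and \eqref{eq:next}, the left side of \eqref{eq:mean} is at most $4E+\eta'+\Lambda\nu+\zeta\le6E$.

\underline{Step 3:} Some round $i$ of the block has $\norm{e_i}\le2E$, and hence $\rho_i^+\le5E$. Since $3\eta'\le5E$, induction with \eqref{eq:round} and \eqref{eq:next} gives $\rho_k\le5E+(k-i)\Lambda\nu$ for all $k>i$. Adding $\zeta\le E$ proves \eqref{eq:point}.

\section{Proof of Theorem~\ref{thm:tv}}
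\label{app:tv}

We construct a continuous prediction of the gradient field and operate at a stationary point of it. Averaging a dual work function is an idea from convex body chasing \citep{Sellke2020}. Here we average finite differences of such a function against a Gaussian measure on $\Hk$.

\underline{Step 1:} The space $\Hk$ is separable. Take an orthonormal eigenbasis of $S$ with eigenvalues $s_j$. Choose positive $t_j\ge s_j$ with $\sum_jt_j\le2\Lambda^2$ and, in infinite dimension, $s_j/t_j\to0$. Let $\gamma$ be the centered Gaussian measure with independent coordinates of variances $t_j$. Its Cameron--Martin norm is $|x|_\gamma^2=\sum_jx_j^2/t_j$.

We use two standard facts \citep[Section~2.4]{Bogachev1998}. First, for $|x|_\gamma<\infty$ the measure $\gamma(\cdot+x)$ has a density $\phi_x$ with respect to $\gamma$, and $\log\phi_x$ is normal with mean $-|x|_\gamma^2/2$ and variance $|x|_\gamma^2$. Second, the maps $x\mapsto\phi_x$ and $x\mapsto F(\cdot+x)$, for bounded Borel $F$, are continuous from $|\cdot|_\gamma$ to $L^1(\gamma)$.

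Fix $i\le n$ and let $x=x(\theta)\in\Hk$ represent $g\mapsto\partial_ig(\theta)$. By \eqref{eq:dom}, $x_j=\sqrt{s_j}\,v_j$ with $\sum_jv_j^2\le1$. Hence $|x|_\gamma\le1$, and the series for $|x|_\gamma^2$ has uniformly small tails. Each $x_j$ is continuous in $\theta$, so $x(\theta)$ is continuous in $|\cdot|_\gamma$.

Let $\mathcal U:=\mathcal B(0,6\Lambda)\subset\Hk$. Markov's inequality gives $\gamma(\mathcal U)\ge17/18$. Define
\[
\pi_x(du):=1_{\mathcal U}(u)1_{\mathcal U}(u+x)\min\{1,\phi_x(u)\}\,\gamma(du).
\]
Both $\pi_x$ and its image under $u\mapsto u+x$ are dominated by the restriction of $\gamma$ to $\mathcal U$. With $\Phi$ the standard normal distribution function, $\int\min\{1,\phi_x\}\,d\gamma=2\Phi(-|x|_\gamma/2)$. Thus $\pi_x(\Hk)\ge2\Phi(-1/2)-1/9>1/2$.

\underline{Step 2:} Let $b_{k,i}$ be the $i$-th partial derivative measured in round $k$, and write $x^k:=x(\hth_k)$. Put $U_0:=0$ and, for $u\in\mathcal U$,
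\[
U_k(u):=\max_{\substack{a\in\{-1,0,1\}\\u+ax^k\in\mathcal U}}\big(ab_{k,i}+U_{k-1}(u+ax^k)\big).
\]
Extend these bounded Borel functions by zero outside $\mathcal U$. Before round $k$, define, with $x=x(\theta)$,
\[
p_{k,i}(\theta):=\frac{\int\big(U_{k-1}(u)-U_{k-1}(u+x)\big)\pi_x(du)}{\pi_x(\Hk)}.
\]
Doing so for each $i$ gives a vector field $p_k$, which is continuous by Step~1. By Brouwer's theorem, the map sending $\theta$ to the projection of $\theta-p_k(\theta)$ onto $\Theta$ has a fixed point. The controller takes such a point as $\hth_k$, so that $p_k(\hth_k)\in N(\hth_k)$.

\underline{Step 3:} Suppose that $u,u+x^k\in\mathcal U$, and put $d(u):=b_{k,i}+U_{k-1}(u+x^k)-U_{k-1}(u)$. The increment $U_k-U_{k-1}$ is nonnegative on $\mathcal U$. It is at least $d(u)$ at $u$ and at least $-d(u)$ at $u+x^k$, so these two values sum to at least $|d(u)|$. Integrating against $\pi_{x^k}$ gives
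\[
2\int(U_k-U_{k-1})\,d\gamma\ge\tfrac12\,|b_{k,i}-p_{k,i}(\hth_k)|.
\]
Hence $\sum_{k\le K}|b_{k,i}-p_{k,i}(\hth_k)|\le4\sup U_K$.

\underline{Step 4:} Unwinding the recursion gives $U_K(u_K)=\sum_ka_kb_{k,i}$ with $|a_k|\le1$ and points $u_{k-1}=u_k+a_kx^k$ in $\mathcal U$. Summation by parts shows that
\begin{align*}
\sum_{k\le K}a_k\ip{f_k}{x^k}&=\ip{f_1}{u_0}-\ip{f_K}{u_K}\\
&\quad+\sum_{k<K}\ip{f_{k+1}-f_k}{u_k},
\end{align*}
which is at most $12\Lambda\mathcal V_K$ since $\norm{f_K}\le\mathcal V_K$. Thus $\sup U_K\le12\Lambda\mathcal V_K+\sum_k|b_{k,i}-\partial_if_k(\hth_k)|$. Finally,
\[
R^\nabla(f_k,\hth_k)\le\eta_k+\sum_i|b_{k,i}-p_{k,i}(\hth_k)|.
\]
Summing over $k$ gives $48n\Lambda\mathcal V_K+(1+4\sqrt n)\sum_k\eta_k$ as an upper bound, which proves the theorem.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

With exact data, Algorithm~\ref{alg} is a $3$-point controller. The upper bound in (i) thus follows from Corollary~\ref{cor:drift} and Lemma~\ref{lem:kernels}(ii).

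For the lower bounds, we draw $(f_k)$ at random, independently of the controller, and bound the expected mean residual for infinitely many $K$. The residuals are uniformly bounded, so the reverse Fatou lemma then provides a fixed sequence with the same bound. We also use that, for distinct $\theta,\theta^*\in\Theta$,
\begin{equation}
R^\nabla(g,\theta)\ge\frac{\nabla g(\theta)^\intercal(\theta-\theta^*)}{\norm{\theta-\theta^*}},
\label{eq:dir}
\end{equation}
because $b^\intercal(\theta-\theta^*)\le0$ for $b\in N(\theta)$.

For (i), take $\theta_\pm\in\Theta$ at distance $2d>0$. By Lemma~\ref{lem:kernels}(iii), there are $g_\pm\in\Hk$ whose gradients are within $d/2$ of $\theta-\theta_\pm$ on $\Theta$. By \eqref{eq:dir}, $R^\nabla(g_+,\theta)+R^\nabla(g_-,\theta)\ge d$ on $\Theta$. Let $f_k:=\nu g_\pm/(\norm{g_+}+\norm{g_-})$ with independent fair signs. Since $\hth_k$ is independent of the $k$-th sign, its expected residual is at least $c\nu$.

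The proof of (ii) has five steps. A quadratic bowl moves through many small cells, each of which hides the minimizer behind $B$ binary choices. Below the threshold, renewing all these choices costs no more drift than moving the bowl. Nested hiding constructions go back to \citet{Nemirovski1983}, and disjoint bumps are standard in kernel lower bounds \citep[e.g.,][]{Cai2024}.

\underline{Step 1 (one cell):} Let $B\in\mathbb N$, $\xi\in\{-1,1\}^B$, $0<r_0\le1/8$ and $r_j:=r_0(12B)^{-j}$. Starting from $c_0=0$ and $\beta_0=0$, put
\[
c_j:=c_{j-1}+3r_j\xi_j\mathbf e_1,\qquad\beta_j:=\beta_{j-1}+6r_j .
\]
Define $\varphi:=\max_{0\le j\le B}\varphi_j$, where
\[
\varphi_j(u):=(2-j/B)\norm{u-c_j}+\beta_j .
\]
This function is convex and $2$-Lipschitz. The triangle inequality gives
\[
\varphi_{j+1}(u)\le\varphi_j(u)+(r_j-\norm{u-c_j})/B,
\]
and the balls $\mathcal B(c_j,r_j)$ are nested. Hence $\varphi=\max_{i\le j}\varphi_i$ outside $\mathcal B(c_j,r_j)$. Also $\varphi_j(c_B)\le\beta_j+6\sum_{i>j}r_i=\beta_B$, so $\varphi(c_B)=\beta_B$ and
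\begin{equation}
\varphi(u)-\varphi(c_B)\ge\norm{u-c_B}.
\label{eq:growth}
\end{equation}
Let $\widetilde\varphi$ be the convolution of $\varphi$ with a fixed nonnegative mollifier scaled to radius $\varrho:=r_B/16$. It is smooth and convex, and $|\widetilde\varphi-\varphi|\le2\varrho$. Put $\psi_\xi:=\chi_1\widetilde\varphi$, where $\chi_1$ is a fixed smooth cutoff that equals one on $\mathcal B(0,1/2)$ and is supported in the open unit ball.

For $\norm u\ge1/2$, $\widetilde\varphi$ is the mollification of $2\norm u$. Its derivatives of order at most two on $1/2\le\norm u\le1$ are therefore bounded independently of $B$, $\xi$ and $r_0$. It follows that $\nabla^2\psi_\xi\succeq-AI$ everywhere, for some $A\ge1$ depending only on $n$. We now fix $r_0:=1/(8A)$. With $p:=\lceil s+n/2\rceil$, all derivatives of $\psi_\xi$ of order at most $p$ are bounded by $C\varrho^{-p}$.

The balls $O_j:=\mathcal B(c_j,2r_j)$ are nested, and the two possible positions of $O_{j+1}$ given $\xi_1,\dots,\xi_j$ are disjoint. Near any point outside $O_j$, $\psi_\xi$ depends only on $\xi_1,\dots,\xi_j$.

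\underline{Step 2 (many cells):} Put $h:=\varrho^{p/(1+n/2-s)}$. Since $s<1+n/2$, we have $h\to0$ as $B\to\infty$. For large $B$, choose $d_1,\dots,d_M\in2\mathbb Z^n$, all distinct, with $\mathcal B(hd_i,h)\subset\Theta$, $\norm{d_{i+1}-d_i}=2$ and $ch^{-n}\le M\le Ch^{-n}$. Such points are obtained by traversing a cubic grid in $\Theta$ back and forth. Give cell $i$ its own sign vector $\xi^i$. For $t\in[0,1]$ and $hv\in\Theta$, define
\begin{align*}
F_{v,t}(u)&:=A\norm{u-v}^2+t\sum_{i=1}^M\psi_{\xi^i}(u-d_i),\\
f_{v,t}(\theta)&:=\lambda h\,\chi(\theta)F_{v,t}(\theta/h),
\end{align*}
with $\chi$ as in Appendix~\ref{app:kernels} and $\lambda>0$ to be chosen. The summands have disjoint supports, so $\nabla^2F_{v,t}\succeq AI$. Thus $f_{v,t}$ is smooth, and strongly convex on $\Theta'$.

The quadratic part of $f_{v,t}$ is $(\lambda A/h)\chi(\theta)\norm{\theta-hv}^2$. It has norm at most $C\lambda/h$ in $\Hk$ and is $C\lambda$-Lipschitz in $v$. For the other part, let $a=s+n/2$ and use
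\[
\norm{g(\cdot/h)}_{H^a}\le h^{-s}\norm g_{H^a}\le h^{-s}\norm g_{H^p}
\]
for $h\le1$. By disjointness of the supports, its norm at $t=1$ is at most
\[
C\lambda h^{1-s}\sqrt M\varrho^{-p}\le C\lambda Mh^{1+n/2-s}\varrho^{-p}=C\lambda M .
\]

\underline{Step 3 (the residual):} Let $F:=F_{d_i,1}$ and $u_i^*:=d_i+c_B(\xi^i)$. If $\norm{u-u_i^*}=r_B$, then $u\in\mathcal B(d_i,r_0)$, and \eqref{eq:growth} gives
\[
F(u)-F(u_i^*)\ge r_B-4\varrho-2Ar_0r_B=r_B/2 .
\]
By convexity, whenever $\norm{u-u_i^*}\ge r_B$,
\[
\nabla F(u)^\intercal(u-u_i^*)\ge F(u)-F(u_i^*)\ge\norm{u-u_i^*}/2 .
\]
It follows from \eqref{eq:dir} that, for $\theta\in\Theta$,
\begin{equation}
\norm{\theta/h-u_i^*}\ge r_B\ \Longrightarrow\ R^\nabla(f_{d_i,1},\theta)\ge\lambda/2 .
\label{eq:miss}
\end{equation}

\underline{Step 4 (the drift):} Let $\tau\in\mathbb N$ and $B:=16q\tau$. An \emph{epoch} has $4M\tau$ rounds and uses fresh independent fair signs. It starts at $(v,t)=(d_1,0)$, and $t$ rises linearly to one in $M\tau$ rounds. Next, for each $i$, $v$ rests at $d_i$ for $\tau$ rounds and then moves linearly to $d_{i+1}$ in $\tau$ rounds, where $d_{M+1}:=d_M$. Finally, $t$ falls linearly to zero in $M\tau$ rounds. The next epoch visits the cells in reverse order. Changing the signs at $t=0$ does not change the function.

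By Step~2, there is a constant $C_1$ such that $\norm{f_{k+1}-f_k}\le C_1\lambda/\tau$ and $\norm{f_k}\le C_1\lambda h^{-n}$. Put $\lambda:=\nu\tau/C_1$, so that the drift is at most $\nu$ and $\norm{f_k}\le\nu\tau h^{-n}$. For $\tau\ge2$ we have $\log(\tau h^{-n})\le C\tau\log\tau$. Hence $\norm{f_k}\le1$ for
\[
\tau:=\big\lfloor c\log(1/\nu)/\log\log(1/\nu)\big\rfloor,
\]
if first $c$ and then $\nu$ are taken small enough.

\underline{Step 5 (the information):} We give the controller extra information by disclosing an initial segment of each sign vector. Suppose it queries $\theta$, where operating points count as queries. Consider a cell $i$ with $j$ disclosed signs. While $j<B$ and $\theta/h-d_i\in O_j$, disclose the next sign and increase $j$. This affects at most one cell. By Step~1, the answer to the query is then a function of the disclosed signs.

Conditionally on these signs and the controller's randomness, the remaining signs are therefore independent and fair. The two positions of $O_{j+1}$ are disjoint, so each disclosure ends the loop with probability at least $1/2$. A query thus discloses at most two signs in expectation, and an epoch at most $8qM\tau=MB/2$. In expectation, at least $M/2$ cells are not fully disclosed at the end of the epoch.

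A query with $\norm{\theta/h-u_i^*}<r_B$ lies in every $O_j$ of cell $i$ and discloses that cell fully. By \eqref{eq:miss}, each cell that is not fully disclosed therefore causes a residual of at least $\lambda/2$ in each of its $\tau$ resting rounds. The expected mean residual of every epoch is at least
\[
\frac{(M/2)\,\tau\,(\lambda/2)}{4M\tau}=\frac{\nu\tau}{16C_1},
\]
which proves (ii).

\end{document}
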